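# How Fast Does Pseudo-Influence Learn? A 4/9 Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Influence chooses what to annotate by labeling each candidate with the current model and summing its gradient perturbations along the training path. Its existing guarantee concerns the accuracy of one score. We ask how fast the model learns when this score drives the whole acquisition loop, and answer for a linear head, noisy annotations, and four or more linearly independent task types. Random selection has excess loss of order $1/n$ after $n$ annotations. Under Pseudo-Influence, the worst-case excess loss is at least of order $n^{-4/9}$, for every such pool and every way of using the collected labels. For almost every pool, this is the exact rate up to logarithms. Averaged over targets, the exact rate is $n^{-2/3}$. We also determine the worst-case rate for orthogonal tasks, $n^{-2/5}$, and for heads with many outputs, $n^{-2/3}$.

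## 1 Introduction

*Active Agentic Learning* (Anonymous) values an unlabeled task by how far its pseudo-labeled version would move the trained parameters. To avoid retraining, it sums signed gradient differences over saved checkpoints. It bounds the error of this sum and reports gains over random selection, particularly when a diversity module is added.

That bound treats the labeled set as fixed. In the acquisition loop, noisy labels determine the training path, and the path determines which labels are requested next. **What learning rate does this feedback produce?** We study the question in a model that keeps the source's LM-head scoring, common initialization, and random environment. We make three contributions.

- We compute the score in closed form. It is an inverse-Hessian product with the displacement of the trained model from its initialization.
- We prove lower and upper bounds that match up to logarithms. For almost every pool, excess loss $\varepsilon$ costs about $\varepsilon^{-9/4}$ annotations in the worst case and $\varepsilon^{-3/2}$ on average. Random selection needs about $\varepsilon^{-1}$.
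- We find the different exponents that govern orthogonal tasks and wide heads.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Why Checkpoint Sums Starve a Task

This section is heuristic. Write the trained model's displacement as $\sum_i b_ix_i$, where $x_i$ is the feature of task type $i$. We will see that the score essentially ranks types by $|b_i|/n_i$, where $n_i$ counts their annotations. Consider a type whose true coefficient is near zero and which holds about $m$ of the $n$ annotations.

**(1) Its own noise stops its annotation.** The type is ignored while $|b_i|$ is below about $m/n$. As it is annotated, $b_i$ takes $m$ steps of size $1/m$ over a range $m^{-1/2}$. It therefore lands in the ignored window about $m^{5/2}/n$ times.

**(2) Noise from other types restarts it.** Each annotation of a frequent type moves $b_i$ by about $1/n$. Leaving the window takes about $m^2$ such steps.

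These pauses use up the budget when $(m^{5/2}/n)\,m^2\approx n$, that is, when $m\approx n^{4/9}$. The type's squared error is then about $1/m$.

## 3 The Acquisition Rate

We define the model in Sec. 3.1, compute the score in Sec. 3.2, and state the rate in Sec. 3.3.

### 3.1 Definition of the model

The pool has $K\ge4$ task types with linearly independent unit features $x_1,\dots,x_K$, and unlimited instances of each type. We work in the span of the features. Let $\Gamma$ be their Gram matrix and $B=\Gamma^{-1}$, so that $B_{ii}\ge1$.

The $l$-th annotation of type $i$ is $\langle x_i,\theta^*\rangle+\xi_{il}$, with independent standard Gaussian noise. Training minimizes the mean of $\frac12(\langle x,\theta\rangle-y)^2$ from a fixed initialization $\theta^0$. Write

$$\theta^*-\theta^0=\sum_i a_ix_i,\qquad a\in[-1,1]^K.$$

We begin with one annotation per type. *State* $t\ge K$ has $t$ annotations, of which $n_i(t)$ have type $i$. *Step* $t$ chooses a type $i_t$, as a function of the labels so far, and leads to state $t+1$. Put $e_i(l)=l^{-1}\sum_{r\le l}\xi_{ir}$. The least-squares fit at state $t$ is $\hat\theta_t=\theta^0+v_t$, where

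$$v_t=\sum_i b_i(t)x_i,\qquad b_j(t)=a_j+\sum_iB_{ji}\,e_i(n_i(t)).\tag{1}$$

The risk of an estimator $\hat\theta$ computed at state $n$ is

$$R_n(a)=\mathbb E_a\sum_i\langle x_i,\hat\theta-\theta^*\rangle^2 .$$

This is proportional to excess test loss under the uniform distribution on types. Constants $c,C>0$ may depend on the pool, and $n$ is sufficiently large.

### 3.2 The score in closed form

At state $t$, run $T$ steps of gradient descent with step sizes $\eta_r\in(0,1]$ and total $\eta$. Give $x_i$ the pseudo-label $\langle x_i,\theta^T\rangle$. Let $G_i^r$ and $G_{\mathcal D}^r$ be the gradients at $\theta^r$ of this candidate's loss and of the training loss. The frozen-path score of Anonymous, Eq. (6), is

$$\bar{\mathcal I}_i=\frac1{t+1}\Big\|\sum_{r<T}\eta_r\,(G_i^r-G^r_{\mathcal D})\Big\|.$$

**Proposition 1 (Closed form).** Let $H$ be the Hessian of the training loss, let $\lambda=\lambda_{\min}(\Gamma)$, and define

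$$s_i(t)=\big\|x_ix_i^\top H^{-1}v_t-v_t\big\|=\Big\|\frac{t\,b_i(t)}{n_i(t)}\,x_i-v_t\Big\|.\tag{2}$$

Then

$$|(t+1)\bar{\mathcal I}_i-s_i(t)|\le(t/\lambda+\eta+1)\,e^{-\lambda\eta/t}\,\|v_t\|.$$

**Definition 3.1 (Pseudo-Influence rule).** A selection rule is a *PI rule* if, at every step,

$$s_{i_t}(t)\ge\max_i s_i(t)-\|v_t\|/10.$$

By Proposition 1, this includes Algorithm 1 of Anonymous with acquisition size one, the full checkpoint sum, and $\eta\ge Ct\log t$.

### 3.3 Rate guarantee

**Theorem 3.2 (The 4/9 law).** *Let the annotations be chosen by a PI rule.*

*(a) For every pool and every estimator,*

$$\sup_aR_n(a)\ge c\,n^{-4/9},\qquad\int_{[-1,1]^K}R_n(a)\,da\ge c\,n^{-2/3}.$$

*(b) If no entry of $B$ is zero, the least-squares fit satisfies*

$$\sup_aR_n(a)\le n^{-4/9}(\log n)^C,\qquad\int_{[-1,1]^K}R_n(a)\,da\le n^{-2/3}(\log n)^C.$$

The condition in (b) holds for almost every pool, since it excludes only the zero sets of the cofactors of $\Gamma$.

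### 3.4 Discussion

**Comparison with baselines.** Uniform random selection has risk $\sum_i\mathbb E[1/n_i(n)]=O(1/n)$. So does selection by predictive variance, which here cycles through the types. Part (a) covers every estimator, so no final training procedure can close the gap.

**Coverage repairs the rate.** Suppose a fixed fraction of steps cycles through the types. Then every count is at least $cn$. Doob's inequality gives $\mathbb E\sup_{l\ge cn}e_i(l)^2\le C/n$, so the risk is $O(1/n)$ however the other steps are chosen. In this model, adding diversity changes the exponent.

**What the score measures.** As $\eta\to\infty$, the exact pseudo-influence tends to zero, because a point labeled by the least-squares fit leaves that fit unchanged. The limiting score (2) thus consists entirely of what the source calls training-path error.

## 4 Two Further Settings

### 4.1 Orthogonal tasks

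With orthogonal features, other types do not move $b_i$, and mechanism (2) disappears. The rate becomes worse, so the hypothesis of Theorem 3.2(b) cannot simply be dropped.

**Theorem 4.1.** *Let $\Gamma=I$. Under a PI rule, every estimator has $\sup_aR_n(a)\ge cn^{-2/5}$. The least-squares fit has $\sup_aR_n(a)\le n^{-2/5}(\log n)^C$.*

### 4.2 Wide heads

Let the head have $V$ outputs with independent standard Gaussian noise. Now $a_i\in[-1,1]^V$, scores use the Frobenius norm, and risk is summed over outputs. Constants may depend on $V$.

**Theorem 4.2.** *Under a PI rule, for every pool and every $V$, every estimator has $\sup_aR_n(a)\ge cn^{-2/3}$. If $V>2K$, the least-squares fit has $\sup_aR_n(a)\le n^{-2/3}(\log n)^C$.*

## 5 Conclusion

A checkpoint sum stops requesting a task type when noise makes that type's fitted coefficient small. The resulting pauses make acquisition polynomially slower than random selection. For a scalar head and almost every independent pool, the worst-case exponent is $4/9$. A fixed share of coverage restores the parametric rate.

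## Limitations

We assume square loss, Gaussian noise, repeatable task types, and the full checkpoint sum. The source's experiments use cross-entropy, finite pools, large batches, and five sampled checkpoints, so our theorems do not contradict them. We do not determine the exact rate for linearly dependent pools, for general zero patterns in $B$, or for $2\le V\le2K$.

## A Detailed Related Works

### A.1 Influence analysis

Summing gradients over checkpoints goes back to Pruthi et al. (2020). Proposition 1 uses the Neumann-series identity behind iterative inverse-Hessian solvers (Agarwal et al., 2017; Koh & Liang, 2017). Eaton (2024) notes that influence averaged over a model's own labels vanishes.

### A.2 Adaptive design and active learning

Without the centering term $-v_t$, score (2) gives a Wynn-type algorithm (Wynn, 1970) for the $c$-optimality criterion of Elfving (1952), with the estimated vector $v_t$ in the role of $c$. Our theorems also hold for that algorithm. The proofs use only inequality (5) and Lemma B.1, and it satisfies both.

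The closest analysis of a response-adaptive Wynn algorithm is by Freise et al. (2021). They treat D-optimality, where the information matrices stay nonsingular and the estimator is asymptotically normal. Atwood (1980) studies convergence to singular optimal designs, and Pázman & Pronzato (2006) show that least squares can behave irregularly along such designs.

It is known that plug-in decisions can suppress the data needed to correct them (Lai & Robbins, 1982), and that forced sampling is a remedy (Antos et al., 2010). Tifrea et al. (2023) show that margin sampling can lose to random selection in high dimension. Our contribution is to determine the cost of such feedback through matching bounds. We know of no earlier rate for Pseudo-Influence acquisition, and no earlier exact worst-case exponent for the adaptive design above.

The proofs adapt three classical tools: Tanaka's local-time argument, Khasminskii's restart argument, and Le Cam's two-point method.

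## B Proofs

### B.1 The score and a martingale representation

*Proof of Proposition 1.* Put $Q_r=\prod_{u<r}(I-\eta_uH)$. Then $\theta^r=\hat\theta_t-Q_rv_t$, and telescoping gives $\sum_{r<T}\eta_rQ_r=H^{-1}(I-Q_T)$. We also have

$$G_i^r=x_ix_i^\top(Q_T-Q_r)v_t,\qquad\sum_r\eta_rG^r_{\mathcal D}=\theta^0-\theta^T.$$

Therefore

$$-\sum_r\eta_r(G_i^r-G_{\mathcal D}^r)=x_ix_i^\top H^{-1}v_t-v_t+\big[I-x_ix_i^\top(H^{-1}+\eta I)\big]Q_Tv_t.$$

The error bound follows from $(\lambda/t)I\preceq H\preceq I$. For the second form in (2), write $H=X\operatorname{diag}(n_i/t)X^\top$, where $X=[x_1\cdots x_K]$ is invertible. ∎

Put $L=\log n$. We write $f\lesssim g$ for $f\le L^Cg$, and $p_\omega$ for the $N(0,\omega)$ density.

Comparing covariances shows that $(e_i(l))_l$ has the law of $(W_i(1/l))_l$ for independent Brownian motions $W_i$. Hence the increments $D_{il}=e_i(l+1)-e_i(l)$ are independent, with variances $1/(l(l+1))$. Moreover, $e_i(n)$ is independent of $(D_{il})_{l<n}$.

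The history up to state $n$ is a function of $(D_{il})_{l<n}$ and of the initial estimate $z=b(K)=a+B(\xi_{i1})_i$. Let $\tilde P_z$ be the law in which $z$ is fixed, the noise has its usual distribution, and $a:=z-B(\xi_{i1})_i$.

Under $\tilde P_z$, the process $b(t)$ is a martingale. A step of type $i$ at count $l$ adds the $i$-th column of $B$ times the fresh Gaussian $D_{il}$.

We transfer results back to $P_a$ in two ways. Translation invariance gives, for any event $F$ concerning $(a,\xi)$,

$$\int_{\mathbb R^K}P_a(F)\,da=\int_{\mathbb R^K}\tilde P_z(F)\,dz.\tag{3}$$

Next, given $(D_{il})_{l<n}$, the variables $\xi_{i1}=e_i(n)-\sum_{l<n}D_{il}$ are independent, with densities at most $\sqrt{n/2\pi}$. Integrating them over $[-L,L]^K$ shows that, for $F$ determined by the history up to state $n$,

$$P_a(F)\le2Ke^{-L^2/2}+(L\sqrt n)^K\sup_z\tilde P_z(F).\tag{4}$$

Finally, put $q_i(t)=|b_i(t)|/n_i(t)$. Since $|s_i-tq_i|\le\|v_t\|\le\|b(t)\|_1$, a PI rule satisfies, for every type $l$,

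$$q_l(t)\le q_{i_t}(t)+\frac{3\|v_t\|}{t}\le\frac{4\|b(t)\|_1}{n_{i_t}(t)}.\tag{5}$$

### B.2 Proof of the lower bound

By averaging over signs, choose signs with $\|\sum_{i<K}\pm x_i\|^2\le K-1$. Let $a^\circ=\frac12(\pm1,\dots,\pm1,0)$ have these signs. Since $K\ge4$, we have $\|a^\circ\|_1^2\ge3\|Xa^\circ\|^2$. Fix $\rho\in(0,1/12]$ such that

$$\|b\|_1^2\ge2.5\,\|Xb\|^2\quad\text{on}\quad U=\{b:\|b-a^\circ\|_\infty\le3\rho\}.$$

Write $Z_t=b_K(t)$.

**Lemma B.1.** There is $\gamma\in(0,1]$ such that, whenever $b(u)\in U$ for all $u\le t$:

1. $n_i(t)\ge\gamma t$ for every $i<K$;
2. $i_t=K$ implies $|Z_t|\ge\gamma\,n_K(t)/t$.

*Proof.* For the first claim we may assume $t\ge2K$. The most annotated type was last chosen at a step $u<t$ when its count was at least $t/(2K)$. Apply (5) at $u$, using $|b_i(u)|\ge1/4$ and $\|b(u)\|_1\le K$.

For the second claim, the vectors $tb_ix_i/n_i$ have mean $v_t$ under the weights $n_i/t$. By Cauchy–Schwarz,

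$$\sum_i\frac{n_i}ts_i^2=t\sum_i\frac{b_i^2}{n_i}-\|v_t\|^2\ge\|b\|_1^2-\|v_t\|^2\ge1.5\,\|v_t\|^2.$$

Thus $s_{i_t}\ge1.1\|v_t\|$, and so $tq_{i_t}\ge0.1\|v_t\|$. The last quantity is bounded away from zero on $U$. ∎

Set $\epsilon=1/900$ and $m=\lceil Mn^{4/9}\rceil$, where $M$ is a large constant. Let $\tau$ be the step with $i_\tau=K$ and $n_K(\tau)=m$, or $\infty$ if there is none. Define

$$E=\big\{\tau<n,\ \ \|b(t)-a^\circ\|_\infty\le2\rho\ \text{ for all }t\le\tau,\ \ |Z_\tau|\le\epsilon m^{-1/2}\big\},$$

$$S=\{a\in U:|a_K|\le C_0m^{-1/2}\}.$$

On $E$, Lemma B.1 gives $\tau\ge\gamma m^{3/2}$.

**Lemma B.2.** Let $M$ and $C_0$ be large enough. Conditionally on any history up to $\tau$ that lies in $E$, the event $\{a\in S,\ n_K(n)\le2m\}$ has $\tilde P_z$-probability at least $1/2$.

*Proof.* All probabilities are conditional on that history, and constants $C$ do not depend on $M$. Let $\nu$ be the first state $t\ge\tau$ with $t=n$, $n_K(t)=2m$, or $b(t)\notin U$. For $\tau\le t<\nu$, step $t$ moves $Z$ with variance at most $C/m^2$ if $i_t=K$, and at most $C/t^2$ otherwise.

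*Step 1: the budget allows few entries.* Put $h_t=\gamma m/(8t)$. Call a step $t\in[\tau,\nu)$ an *entry* if $i_t=K$ and $|Z_{t+1}|\le h_t$. Let $d_t=\lfloor\kappa\min(t,m^2)\rfloor$ for a small constant $\kappa\le1$.

After an entry, consider the steps of types other than $K$ among $t+1,\dots,t+d_t$ that precede $\nu$. Their total variance is at most $C\kappa m^2/t^2\le h_t^2/2$. By the martingale maximal inequality, their partial sums stay within $h_t$ with probability at least $1/2$. Call the entry *successful* in that case.

After a successful entry, induction and Lemma B.1 give $|Z_u|\le2h_t<\gamma m/u$ and $i_u\ne K$ for all $t<u\le t+d_t$ with $u<\nu$. The next entry is therefore at least $\kappa\min(t,m^2)$ steps later. This bounds the number of successful entries, and hence

$$\mathbb E[\#\text{entries}]\le C(L+n/m^2)\le Cn/m^2.$$

*Step 2: with few entries, $\mathbb E|Z|$ barely grows.* Let

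$$g_h(x)=\frac1{2h}\int_{-h}^h|x-y|\,dy.$$

This function is nondecreasing in $h$, is at least $|x|$, and equals $|x|$ when $|x|\ge h$. For $\zeta\sim N(0,\sigma^2)$,

$$\mathbb E|x+\zeta|-|x|=2\sigma^2p_{\sigma^2}(x)-2|x|\,P(\zeta>|x|)\le2\sigma^2p_{\sigma^2}(x).$$

Averaging over shifts gives

$$\mathbb Eg_h(x+\zeta)-g_h(x)\le\frac{\sigma^2}h\,P(|x+\zeta|\le h).$$

Apply this to $g_{h_t}(Z_t)$ at each step before $\nu$. The widths $h_t$ decrease, and $|Z_\tau|\ge h_\tau$ by Lemma B.1. Thus

$$\mathbb E|Z_\nu|\le|Z_\tau|+\sum_{t\le n}\frac C{t^2h_t}+\frac{C\,\mathbb E[\#\text{entries}]}{m^2h_n}\le\frac{\epsilon}{\sqrt m}+\frac{CL}m+\frac{Cn^2}{m^5}.\tag{6}$$

Since $n^2/m^5\le M^{-9/2}m^{-1/2}$, the right side is at most $2\epsilon m^{-1/2}$ for large $M$.

*Step 3: the count rarely doubles.* The variable $G=B_{KK}(e_K(2m)-e_K(m))$ is a centered Gaussian with variance at least $1/(2m)$. Let $Y$ be the total contribution of the other types to $Z_\nu-Z_\tau$. Then $\mathbb EY^2\le C/\tau\le Cm^{-3/2}$.

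On $F=\{n_K(\nu)=2m\}$ we have $G=Z_\nu-Z_\tau-Y$, so $\mathbb E[|G|\mathbf 1_F]\le4\epsilon m^{-1/2}$. Consequently

$$P(F)\le P\big(|G|\le\sqrt{\epsilon/m}\big)+4\sqrt\epsilon\le6\sqrt\epsilon=1/5.$$

All counts at $\tau$ are at least $m$. The quantities $\sup_{t\ge\tau}\|b(t)-b(\tau)\|$ and $\|a-b(\tau)\|$ are built from the unused increments, so their second moments are at most $C/m$. With probability at least $9/10$, therefore, $b$ stays in $U$ and $a\in S$. If $F$ also fails, then $\nu=n$ and $n_K(n)<2m$. ∎

*Proof of Theorem 3.2(a).* Put $\rho'=\rho/\max_j\sum_i|B_{ji}|$. Let $N$ be the event that, for every $i$,

$$|e_i(l)|\le\rho'\ \text{ for all }l,\qquad|e_i(l)|\le\rho'\epsilon m^{-1/2}\ \text{ for all }l\ge\gamma m.$$

It suffices that each $W_i$ stay within $\rho'\epsilon m^{-1/2}$ of zero until time $1/(\gamma m)$, and then move by at most $\rho'/2$ until time $1$. Brownian scaling and independent increments give $P(N)\ge c$.

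Let $S_0=\{a:\|a-a^\circ\|_\infty\le\rho,\ |a_K|\le\frac12\epsilon m^{-1/2}\}\subset S$. For $a\in S_0$, equation (1) and Lemma B.1 show that $N\subset\{\tau\ge n\}\cup E$.

Put $\pi(a)=P_a(n_K(n)\le2m)$. Then $\pi(a)\ge P_a(\tau\ge n)$. Applying (3), Lemma B.2, and (3) again also gives

$$\int_S\pi(a)\,da\ge\frac12\int\tilde P_z(E)\,dz\ge\frac12\int_{S_0}P_a(E)\,da.$$

Both $S$ and $S_0$ have volume of order $m^{-1/2}$. Hence the average of $\pi$ over $S$ is at least $c$.

Now let $a'=a+m^{-1/2}B_{\cdot K}$. This shifts the mean label of type $K$ by $m^{-1/2}$ and changes no other mean. Let $f,f'$ be the densities of the history under $a,a'$. Under $P_a$, the process $(f/f')e^{-n_K/m}$ is a martingale of mean one. So the integral of $f^2/f'$ over $\{n_K(n)\le2m\}$ is at most $e^2$.

Cauchy–Schwarz on that event yields $\pi(a)^2\le(1+e^2)\int\min(f,f')$. Every estimator therefore satisfies

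$$R_n(a)+R_n(a')\ge\frac1{2m}\int\min(f,f')\ge\frac{\pi(a)^2}{17m}.\tag{7}$$

For $a\in S$, both $a$ and $a'$ lie in $[-1,1]^K$. Averaging (7) over $S$ and applying Jensen's inequality gives $\sup R_n\ge c/m$ and $\int R_n\ge cm^{-3/2}$. ∎

### B.3 Proof of the upper bound

Let $\mathcal W$ be the set of powers of two in $[1/n,n]$.

**Lemma B.3.** Suppose no entry of $B$ is zero. For every $a$, with $P_a$-probability at least $1-e^{-cL^2}$, the following hold for all types $j$ and all $w\in\mathcal W$.

- **(E1)** For $1\le l\le l'\le n$, we have $|e_j(l)|\le Ll^{-1/2}$ and $|e_j(l')-e_j(l)|\le L(1/l-1/l')^{1/2}$.
- **(E2)** If $|b_j(u)|\le w$ for all $s\le u\le t$, where $t\le n$, then each type $l$ is chosen at most $CL^2(1+w^2n_l(t)^2)$ times in steps $s,\dots,t-1$.
- **(E3)** For integers $1\le m\le m'\le n$, at most $CL^2(1+w\,m'^3m^{-3/2})$ steps $u<n$ satisfy all of $\min_in_i(u)\ge m$, $n_{i_u}(u)\le m'$, and $|b_j(u+1)|\le w$.

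*Proof.* (E1) is a Gaussian union bound and holds for any $B$. The other claims involve polynomially many choices of indices. By (4), it suffices to bound each failure probability by $e^{-cL^2}$ under $\tilde P_z$.

For (E2), let $f(x)=(4-x^2/w^2)\mathbf 1\{|x|\le w\}$. For $|x|\le w$,

$$\tfrac12[f(x+y)+f(x-y)]\le f(x)-\min(1,y^2/w^2).$$

This is an equality if both points lie in $[-w,w]$. Otherwise the left side is at most $2\le f(x)-1$.

Let $\sigma_u^2$ be the conditional variance of step $u$ of $b_j$, and put $\kappa_u=\min(1,\sigma_u^2/w^2)$. A centered Gaussian exceeds its standard deviation in absolute value with probability above $1/4$. So the step lowers the expectation of $f$ by at least $\kappa_u/4\ge\kappa_uf/16$. It follows that

$$f(b_j(t))\exp\Big(\sum_{u=s}^{t-1}\kappa_u/16\Big),$$

set to zero once $b_j$ leaves $[-w,w]$, is a supermartingale. The probability of staying in $[-w,w]$ while $\sum\kappa_u\ge L^2$ is thus at most $\frac43e^{-L^2/16}$. Since $B_{jl}\neq0$, each step of type $l$ has $\kappa_u\ge c/(1+w^2n_l(t)^2)$. This proves (E2).

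For (E3), a step meeting the two count conditions moves $b_j$ with standard deviation $\sigma\in[c/m',\sigma_0]$, where $\sigma_0=C/m$. With $\zeta$ standard Gaussian, define the convex, $2w$-Lipschitz function

$$g(x)=\int_{-w}^w\mathbb E|x-y+\sigma_0\zeta|\,dy.$$

We have $\partial_\omega\mathbb E|x+\sqrt\omega\,\zeta|=p_\omega(x)$. Also $p_\omega\ge\frac{\sigma}{2\sigma_0}p_{\sigma^2}$ for $\omega\in[\sigma_0^2,\sigma_0^2+\sigma^2]$. Hence

$$\mathbb Eg(x+\sigma\zeta)-g(x)\ge\frac{\sigma^3}{2\sigma_0}\,P(|x+\sigma\zeta|\le w).$$

By convexity, no other step lowers the expectation of $g$. Once all counts reach $m$, the remaining variance of $b_j$ is at most $C/m$, so the remaining expected increase of $g$ is at most $Cwm^{-1/2}$.

After any stopping time, the expected number of further counted steps is therefore at most $\mu=Cw\,m'^3m^{-3/2}$. By Markov's inequality, each further block of $\lceil2\mu\rceil$ counted steps is completed with conditional probability at most $1/2$. Take $\lceil L^2\rceil$ blocks. ∎

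*Proof of Theorem 3.2(b).* Assume (E1)–(E3). In particular, $\|b(t)\|_1\le CL$ for $t\le n$.

*Step 1: a stable interval.* The counts cross powers of two at most $CL$ times in total. So there is an interval $J\subset[n/2,n)$ of at least $cn/L$ steps on which $m_i\le n_i(t)<2m_i$ for fixed integers $m_i$.

Some type $k$ is chosen at least $cn/L$ times in $J$, and so $m_k\ge cn/L$. At every step $u_0\in J$ of type $k$, inequality (5) gives

$$q_l(u_0)\le CL^2/n\quad\text{for all }l.\tag{8}$$

Let $m=m_j=\min_im_i$. We claim that $m\gtrsim n^{4/9}$, and may assume $m\le n^{4/9}$.

One of the $K$ intervals $(L^{3r}m,L^{3r+3}m]$, $0\le r<K$, contains no $m_i$. Let $m'\lesssim m$ be its left endpoint. Call type $i$ *light* if $m_i\le m'$, and *heavy* if $m_i>L^3m'$. Every type is one or the other. Type $j$ is light and type $k$ is heavy.

*Step 2: runs are short.* A *run* is a maximal interval $[s,t]\subset J$ of heavy steps. Consider a run containing a step $u_0$ of type $k$. Let $w$ be the least element of $\mathcal W$ with $w\ge\max_{s\le u\le t}|b_j(u)|$.

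We show that for each heavy type $l$, the average $e_l(n_l(u))$ varies by at most $CL^2w$ over $s\le u\le t$.

- If $wm_l\ge1$, (E2) allows at most $CL^2w^2m_l^2$ steps of type $l$, and (E1) gives the bound.
- If $wm_l<1$, (E2) allows at most $CL^2$ such steps. Each changes $b_j$ by at most $2w$, and so changes $e_l$ by at most $2w/|B_{jl}|$.

The light averages do not change during the run. Thus every coordinate of $b$ varies by at most $CL^2w$. By (8), for heavy $l$ and $u\in[s,t]$,

$$q_l(u)\le\frac{CL^2}n+\frac{CL^2w}{L^3m'}.$$

Since $i_u$ is heavy, (5) now gives

$$|b_j(u)|\le2m\,q_j(u)\le CL^2m/n+Cw/L.$$

By minimality of $w$, it follows that $w\le\delta$ for a fixed $\delta\in\mathcal W$ of order $L^2m/n$. By (E2), the run has at most $1+CL^2(1+\delta^2n^2)\lesssim m^2$ steps of type $k$.

*Step 3: runs are few.* Each such run, unless it starts $J$, is preceded by a light step that lands in $\{|b_j|\le\delta\}$. By (E3), the number of these runs is $\lesssim1+\delta m^{3/2}$. Counting the steps of type $k$ gives

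$$n\lesssim m^2\big(1+m^{5/2}/n\big).$$

As $m^2\le n^{8/9}$, this forces $m^{9/2}\gtrsim n^2$, which proves the claim.

*Step 4: risk.* The loss of the least-squares fit is

$$\sum_ie_i(n_i(n))^2\le L^2\sum_i\frac1{n_i(n)}\lesssim n^{-4/9}.$$

The exceptional event contributes at most $Ce^{-cL^2}$, by Cauchy–Schwarz and $\mathbb E\sup_le_i(l)^4<\infty$. This proves the worst-case bound.

For the integral, all counts at $u_0$ are $\gtrsim n^{4/9}$. So (E1) gives $|b_i(u_0)-a_i|\le\beta:=n^{-2/9}L^C$. If $|a_i|\ge2\beta$, then (8) yields $n_i(n)\gtrsim n|a_i|$. Therefore

$$\int R_n(a)\,da\lesssim\beta n^{-4/9}+\int_{2\beta}^1\frac{dx}{nx}\lesssim n^{-2/3}.\qquad∎$$

### B.4 Proofs for the further settings

On (E1), let $u<n$ be the last step that chooses the type most annotated at state $n$. Inequality (5) gives

$$|b_j(u)|\le CL\,n_j(u)/n\quad\text{for all }j.\tag{9}$$

As above, the complement of (E1) contributes negligibly to the risk.

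*Proof of Theorem 4.1.* For the lower bound, repeat Appendix B.2 with $m=\lceil Mn^{2/5}\rceil$ and the constant width $h_t=\gamma m/(2n)$. Other types do not move $Z$, so Lemma B.1 permits at most one entry. In place of (6) we obtain

$$\mathbb E|Z_\nu|\le\epsilon m^{-1/2}+Cn/m^3\le2\epsilon m^{-1/2}.$$

The rest of the proof is unchanged and gives risk at least $c/m$.

For the upper bound, suppose (E1) holds and $n_j(n)\le m$. By (9), $|a_j+e_j(l)|\le CLl/n$ for some $l\le m$. The density of $e_j(l)$ is at most $\sqrt l$, so this has probability at most $CLm^{5/2}/n$. Summing over powers of two $m$,

$$R_n(a)\lesssim\sum_m m^{-1}\min(1,m^{5/2}/n)\lesssim n^{-2/5}.\qquad∎$$

*Proof of Theorem 4.2.* Read $|\cdot|$ as the Euclidean norm on $\mathbb R^V$, and set $v_t=\sum_ix_ib_i(t)^\top$ and $\|b\|_1=\sum_i|b_i|$. Place $a^\circ$ and the shift $a'-a$ in the first output. Proposition 1, Lemma B.1, (E1), (5), (7), (9), and the bound $P(N)\ge c$ then hold with the same proofs.

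For the lower bound, take $a=a^\circ$ and $m=\lceil(n/\gamma)^{2/3}\rceil$. On $N$, the event $\tau<n$ would imply $E$, and hence $\tau\ge\gamma m^{3/2}\ge n$, a contradiction. So $\pi(a^\circ)\ge c$, and (7) gives the claim.

For the upper bound, let $j$ have the least count at the step $u$ in (9). Suppose that count lies in $[m,2m)$, with $m$ a power of two. Values $m>n^{2/3}$ contribute $\lesssim n^{-2/3}$ to the risk. For the other values, put $\delta=m/n$ and $x=\delta\sqrt m\le1$.

Partition $(0,1/m]$ into intervals of length at most $\delta^2$. This yields a deterministic grid of at most $Cx^{-2}$ integers in $[m,n]$, such that every integer $l\in[m,n]$ has a grid point $l'\le l$ with $1/l'-1/l\le\delta^2$. Round each count down to the grid. By (E1) and (9),

$$\Big|a_j+\sum_iB_{ji}\,e_i(l_i)\Big|\le CL\delta$$

for one of at most $Cx^{-2K}$ grid vectors $(l_i)$ with $l_j<2m$.

For each fixed grid vector, the expression inside the norm is Gaussian with covariance at least $I_V/(2m)$. The inequality thus has probability at most $(CLx)^V$. A union bound gives probability $\lesssim x^{V-2K}\le x$. This value of $m$ therefore contributes $\lesssim x/m=\sqrt m/n\le n^{-2/3}$ to the risk. Summing over $j$ and $m$ completes the proof. ∎
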